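# Estimation of Information Divergence When the Supports Differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nearest neighbor ratio estimator of Noshad, Moon, Yasaei Sekeh and Hero needs no boundary correction, because the boundary of a shared support cancels in the ratio of two densities. We ask whether the boundary remains harmless when the two unknown supports may differ, and show that in general it does not, whatever estimator is used. Consider smooth densities, bounded away from zero on supports in $\mathbb R^d$ that satisfy a corkscrew condition and have boundaries of dimension at most $d-s$. For Rényi divergences of order below one, and for smooth bounded f-divergences, the minimax mean squared error has exact order
$$N^{-1}+N^{-\frac{2s(2d+s)}{d(d+2s)}}.$$
The parametric rate is therefore attainable if and only if the boundary dimension is at most $(3-\sqrt3)d/2$. For boundaries that are graphs of $\beta$-Hölder functions, we find the rate exactly for $\beta\le1$ and up to a logarithmic factor for $\beta>1$. The critical smoothness is $1/\sqrt3$ in the plane and $d(d-1)/(d+2)$ for $d\ge3$.

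## I. Introduction

Rényi divergences and f-divergences quantify how far apart two distributions are. Several of them stay finite when the supports overlap only in part. Examples are the Hellinger, Jensen–Shannon and Henze–Penrose divergences, and the Rényi divergences of order $\alpha<1$. This is a good reason to use them, since two populations that differ need not occupy the same region.

The boundary of the support is a familiar source of bias for plug-in estimators. Noshad et al. [1] introduced a direct alternative, the nearest neighbor ratio (NNR) estimator, which compares the numbers of points from each sample among the $k$ nearest neighbors of a point. They emphasize that it needs no boundary correction. Under further conditions, they state a mean squared error (MSE) of $O(1/N)$ in every dimension for an ensemble version. The boundary cancels because a ball that protrudes from the support loses the same fraction of both samples. This uses their assumption of a single support. If the densities are uniform on the two halves of a cube, then neighborhoods along the common face contain both samples, and the ratios report an overlap that does not exist.

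In this work we ask whether such errors can always be removed. The answer is no, even for uniform densities, and we determine the best possible rate. It involves two length scales. The data locate each boundary to within a thin layer, but the divergence also depends on how the two boundaries cross inside that layer. Our estimator measures this by counting pairs of points, one from each sample, that lie in the layers and are much closer together than typical nearest neighbors. The matching lower bound randomizes the supports on both scales. Balancing the two scales leads to a quadratic equation, which is the source of the irrational thresholds.

Earlier work on divergence estimation obtains the parametric rate from smoothness of the densities or of their ratio. Krishnamurthy et al. [2] and Kandasamy et al. [3] correct plug-in estimates on a known domain. Moon et al. [4] use ensembles on an unknown common support with a regular boundary. Berrett and Samworth [5] prove efficiency of weighted nearest neighbor estimators under smoothness and tail conditions. Holzmann and Meister [6] reach the parametric rate on an unknown common support, under a mild geometric condition, when the ratio has more than $d/2$ derivatives. These results do not cover two unknown boundaries that may cross.

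In support estimation, substituting an estimated set [7] is known to be suboptimal for functionals. Gayraud [8] corrects the volume by sample splitting; see also [9], [10]. The closest work is that of Reiß and Wahl [11]. For one Hölder boundary in the plane, they estimate integral functionals, including the $L^1$ distance to a *known* curve, faster than $N^{-1/2}$ for every $\beta\in(0,1]$. Our results show that a second unknown boundary changes this picture.

Several of our tools are borrowed. They are the first-order correction of [2], [3], the inner set of [8], the envelope used in [11], and pair counting for quadratic functionals [12], [13]. The lower bounds use correlated signs as in [14] and moment matching as in [15].

## II. A Direct Estimator for Densities with Different Supports

We first fix the model, then define the estimator and state the results. We write $|x|$ for the maximum norm, $B(x,r)$ for its closed balls, and $|A|$ for the volume of a set. The Hölder norm $\|\cdot\|_{C^\gamma}$ involves derivatives of order less than $\gamma$.

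We observe independent i.i.d. samples of sizes $N$ and $M$ from densities $f_1$ and $f_2$, where $\eta=M/N$ is fixed. We assume that
$$f_j=u_j\mathbf 1_{S_j},\qquad u_j:[0,1]^d\to[C_L,C_U],\qquad \|u_j\|_{C^\gamma}\le L, \tag{1}$$
where $C_L>0$ and the closed sets $S_1,S_2\subseteq[0,1]^d$ are unknown.

Let $g\in C^2(0,\infty)$ satisfy $g''>0$ and $g(1)=0$. Assume that $g(0):=g(0+)$ and $g'(\infty)$ are finite, which means that the f-divergence is bounded. It is given by
$$D_g=\int_{S_1\cap S_2}g\Big(\frac{f_1}{f_2}\Big)f_2+g(0)\int_{S_2\setminus S_1}f_2+g'(\infty)\int_{S_1\setminus S_2}f_1 .$$
With $F(p,q):=g'(\infty)p+g(0)q-qg(p/q)$, this becomes
$$D_g=g(0)+g'(\infty)-T,\qquad T:=\int_{S_1\cap S_2}F(u_1,u_2). \tag{2}$$
Strict convexity makes both partial derivatives $F_1,F_2$ positive. By homogeneity, $F=pF_1+qF_2>0$.

For $g(x)=1-x^\alpha$ with $0<\alpha<1$, we have $T=J_\alpha:=\int f_1^\alpha f_2^{1-\alpha}$. The Rényi divergence is $D_\alpha=(\alpha-1)^{-1}\log J_\alpha$. When estimating $D_\alpha$ we also assume $J_\alpha\ge J_0$ for a fixed $J_0\in(0,1/2]$.

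**Definition (support classes).** Fix $\Lambda\ge1$. For $0<s\le1$, the class $\mathcal R(s)$ consists of the sets $S$ such that, for all $0<r\le1$:

- **(R1)** for each $x\in\partial S$, both $B(x,r)\cap S$ and $B(x,r)\setminus S$ contain a ball of radius $r/\Lambda$;
- **(R2)** the $r$-neighborhood of $\partial S$ has volume at most $\Lambda r^s$.

For $\beta>0$ and $d\ge2$, the class $\mathcal G(\beta)$ consists of the sets $\{(x',x_d)\in[0,1]^d:x_d\le\psi(x')\}$ with $1/4\le\psi\le3/4$ and $\|\psi\|_{C^\beta}\le\Lambda$.

**Remark 1.** Condition (R1) is the two-sided corkscrew condition, and (R2) bounds the Minkowski dimension of the boundary by $d-s$. Lipschitz domains satisfy both with $s=1$. The classes $\mathcal G(\beta)$ are the boundary fragments of [7].

Put $a=s/d$ for $\mathcal R(s)$ and $a=\beta/(\beta+d-1)$ for $\mathcal G(\beta)$. In both cases let
$$\kappa:=\max\{d,1/a\},\qquad \rho:=a+\frac{1-a}{\kappa+2}. \tag{3}$$
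Let $d_0=d$ for $\mathcal R(s)$ and $d_0=\kappa$ for $\mathcal G(\beta)$. We call the classes $\mathcal G(\beta)$ with $\beta>1$ *smooth*, and all the others *rough*. For rough classes $\kappa=1/a$, so
$$\rho=\frac{a(2+a)}{1+2a}. \tag{4}$$

Let $n=\lfloor\min(N,M)/2\rfloor$ and $t=n^{-(1-a)/(\kappa+2)}$. Set $\epsilon=n^{-a}$ for rough classes and $\epsilon=(\log n/n)^a$ for smooth ones.

**Definition (boundary pair estimator).** Use $n$ pilot points from each sample to construct:

- inner estimates $H_j$ of the supports;
- estimates $\hat u_j:[0,1]^d\to[C_L,C_U]$;
- a partition into small cells of equal volume $v$.

The constructions are given in Algorithm 1 and Appendix A. Write $x\sim y$ if $x$ and $y$ lie in the same cell. Let $\hat F,\hat F_1,\hat F_2$ denote $F,F_1,F_2$ evaluated at $(\hat u_1,\hat u_2)$, and define
$$w_1=\hat F_1\mathbf 1_{H_1\cap H_2}+\frac{\hat F}{\hat u_1}\mathbf 1_{H_2\setminus H_1},\qquad w_2=\hat F_2\mathbf 1_{H_1\cap H_2}+\frac{\hat F}{\hat u_2}\mathbf 1_{H_1\setminus H_2},$$
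$$w_{12}(x,y)=\frac{\hat F(x)}{v\,\hat u_1(x)\hat u_2(y)}\,\mathbf 1\{x\notin H_1,\ y\notin H_2,\ x\sim y\}.$$
With $n$ further points $X_i$ from $f_1$ and $Y_j$ from $f_2$, let
$$\widehat T=\frac1n\sum_iw_1(X_i)+\frac1n\sum_jw_2(Y_j)+\frac1{n^2}\sum_{i,j}w_{12}(X_i,Y_j). \tag{5}$$
To estimate $D_g$, clip $\widehat T$ to $[0,g(0)+g'(\infty)]$ and use (2). To estimate $D_\alpha$, clip it to $[J_0,1]$ and apply $(\alpha-1)^{-1}\log$.

The first two sums handle the region where at least one density is known to be positive. The last sum estimates the overlap of the two boundary layers. Once the points are grouped by cell, it takes linear time to evaluate.

In the theorems, $D$ is either $D_g$ or $D_\alpha$. Suprema run over all pairs of densities satisfying (1) with both supports in the given class.

**Theorem II.1.** *If $\gamma>d_0/2$, the boundary pair estimator satisfies*
$$\sup\mathbb E(\widehat D-D)^2=\begin{cases}O\big(N^{-1}+N^{-2\rho}\big)&\text{for rough classes},\\ O\big(N^{-1}+(\log N)^{2a}N^{-2\rho}\big)&\text{for smooth classes}.\end{cases}$$

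**Theorem II.2.** *Let $\gamma>0$, and let the constants $1/C_L,C_U,L,\Lambda$ be sufficiently large. There is $c>0$ such that, for large $N$, every estimator $\widetilde D$ satisfies*
$$\sup\mathbb E(\widetilde D-D)^2\ge c\big(N^{-1}+N^{-2\rho}\big).$$
*If $a<1$, the lower bound $cN^{-2\rho}$ holds already for uniform densities.*

By (4), a rough class has $\rho\ge1/2$ exactly when $2a^2+2a\ge1$, that is, when $a\ge(\sqrt3-1)/2$. By (3), a smooth class has $\rho\ge1/2$ exactly when $a\ge d/(2d+2)$. This gives the thresholds.

**Corollary II.3.** *Under the assumptions of both theorems, the MSE rate $O(1/N)$ is:*

1. *attainable on $\mathcal R(s)$ if and only if $d-s\le(3-\sqrt3)d/2$;*
2. *attainable on $\mathcal G(\beta)$ with $d=2$ if and only if $\beta\ge1/\sqrt3$;*
3. *attainable on $\mathcal G(\beta)$ with $d\ge3$ if $\beta>d(d-1)/(d+2)$, and unattainable if $\beta<d(d-1)/(d+2)$.*

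**Remark 2.** Theorem II.2 applies to NNR with any metric, any $k$ and any ensemble weights. For example, with Lipschitz boundaries in $d\ge3$, no amount of smoothness of $u_1,u_2$ restores the parametric rate.

**Remark 3.** On a rough class, substituting the estimated supports gives an error of order $N^{-a}$. For uniform densities, counting close pairs everywhere, as in [12], [13], gives $N^{-2a/(1+2a)}$. Both bounds reach $N^{-1/2}$ only at $a=1/2$. The exponent (4) exceeds both for every $a<1$.

> **Algorithm 1: Boundary pair estimator for $\mathcal R(s)$**
>
> 1. Let $r_0$ be the largest power of two not exceeding $(t\epsilon)^{1/s}$. The cells are the dyadic cubes of side $r_0$.
> 2. Fix a power of two $c_0\le1/(2\Lambda)$. Call a dyadic cube $Q$ of side $r\in[r_0,1]$ *certified* for sample $j$ if every dyadic cube of side $c_0r$ in the tripled cube $3Q$ contains a pilot point of that sample.
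> 3. Let $H_j$ be the union of the cubes certified for sample $j$.
> 4. Obtain $\hat u_j(x)$ from a polynomial density fit on a nearby box inside $H_j$ (Appendix A).
> 5. Evaluate (5) on the remaining points.

The loss comes from boundaries that cross. If the supports are known to be nested, enough smoothness of the densities removes it.

**Theorem II.4.** *Allow $g'(\infty)=\infty$, so that the KL divergence is included. Suppose that $\gamma>d_0/2$ and $\gamma/(2\gamma+d_0)>1/2-a$. Then $D_g$ can be estimated with MSE $O(1/N)$ over the pairs with $S_1\subseteq S_2$. Over the pairs with $S_1=S_2$, the condition $\gamma>d_0/2$ suffices.*

The last assertion is essentially known [6] and is included for comparison.

## III. Proof

This section proves the theorems from four lemmas, whose proofs are in the appendices. Throughout, $N$ is large, and the constants $c,C$ depend only on $g$, $\eta$ and the parameters of the model. We write $E_j:=S_j\setminus H_j$ for the boundary layers, and put $\Delta:=(\log n/n)^{\gamma/(2\gamma+d_0)}$.

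**Lemma III.1.** *The cells have volume $v\ge ct^\kappa/n$. There is an event $\Omega$, determined by the pilot points and of probability at least $1-Cn^{-2}$, with the following properties.*

- **(P1)** *On $\Omega$ we have $H_j\subseteq S_j$. Moreover $\mathbb E[|E_j|^2\mathbf 1_\Omega]\le C\epsilon^2$.*
- **(P2)** *On $\Omega$, the cells that meet both $E_2$ and its complement have total volume at most $Ct\epsilon$.*
- **(P3)** *On $\Omega$, $\sup_{S_j}|\hat u_j-u_j|\le C\Delta$.*

**Proof of Theorem II.1.** Condition on the pilot points, assume that $\Omega$ holds, and write $\mathbb E',\mathbb V'$ for the conditional mean and variance. The set $S_1\cap S_2$ is the disjoint union of
$$H_1\cap H_2,\qquad E_1\cap H_2,\qquad H_1\cap E_2,\qquad E_1\cap E_2 .$$

We begin with the bias. On $H_1\cap H_2$, homogeneity and Taylor's formula give
$$w_1f_1+w_2f_2=\hat F+\hat F_1(u_1-\hat u_1)+\hat F_2(u_2-\hat u_2)=F(u_1,u_2)+O(\Delta^2).$$
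On the second and third sets, (P3) gives $w_1f_1+w_2f_2=F(u_1,u_2)+O(\Delta)$. Everywhere else $w_1f_1+w_2f_2=0$.

Let $\Pi$ denote averaging over cells. Since $\hat F$ is bounded, applying (P3), (P2) and (P3) in turn yields
$$\begin{aligned}\mathbb E'w_{12}(X_1,Y_1)&=\int_{E_1}\hat F\,\frac{u_1}{\hat u_1}\,\Pi\Big(\frac{u_2}{\hat u_2}\mathbf 1_{E_2}\Big)=\int_{E_1}\hat F\,\Pi\mathbf 1_{E_2}+O(\Delta|E_1|)\\&=\int_{E_1\cap E_2}F(u_1,u_2)+O\big(t\epsilon+\Delta|E_1|\big).\end{aligned}$$
Hence
$$|\mathbb E'\widehat T-T|\le C\big(\Delta^2+\Delta|E_1|+\Delta|E_2|+t\epsilon\big). \tag{6}$$

For the variance, note that $w_1$ and $w_2$ are bounded. The last term of (5) is a two-sample U-statistic, so its variance is at most
$$\frac1n\mathbb V'\big(\mathbb E'[w_{12}\mid X_1]\big)+\frac1n\mathbb V'\big(\mathbb E'[w_{12}\mid Y_1]\big)+\frac1{n^2}\mathbb E'w_{12}^2 .$$
Every cell has probability at most $C_Uv$. The two conditional means are therefore bounded, and $\mathbb E'w_{12}^2\le C|E_1|/v$. Thus
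$$\mathbb V'\widehat T\le\frac Cn+\frac{C|E_1|}{nt^\kappa}. \tag{7}$$

Clipping cannot increase the error, and it limits the contribution of $\Omega^c$ to $O(n^{-2})$. By (6), (7) and (P1), the MSE of the clipped estimate is at most
$$C\Big(\frac1n+\Delta^4+\Delta^2\epsilon^2+t^2\epsilon^2+\frac{\epsilon}{nt^\kappa}\Big).$$
The assumption $\gamma>d_0/2$ gives $\Delta\le n^{-1/4}$. Also $t\ge n^{-1/4}$, because $(1-a)/(\kappa+2)\le a(1-a)\le1/4$. Finally, $1/(nt^\kappa)=t^2n^{-a}\le t^2\epsilon$. The MSE is therefore $O(1/n+t^2\epsilon^2)$, as claimed. The result for $D_\alpha$ follows because the logarithm is Lipschitz on $[J_0,1]$. ∎

**Proof of Theorem II.4.** Redefine $F(p,q)=qg(p/q)-g(0)q$, so that $D_g=g(0)+\int_{S_1}F(u_1,u_2)$. In (5), drop the double sum and take
$$w_1=\hat F_1\mathbf 1_{H_1}+(\hat F/\hat u_1)\mathbf 1_{H_1^c},\qquad w_2=\hat F_2\mathbf 1_{H_1}.$$
The estimator is bounded. On $\Omega$, the preceding calculation gives conditional bias $O(\Delta^2+\Delta|E_1|)$ and variance $O(1/n)$. The assumptions imply $\Delta^2+\Delta\epsilon=O(n^{-1/2})$. If $S_1=S_2$, take $w_j=\hat F_j$, which gives bias $O(\Delta^2)$. ∎

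We turn to the lower bound. Let $S_0\subseteq[0,1]^d$ have volume at least $c$. Let $W_1,\dots,W_m\subseteq[0,1]^d\setminus S_0$ be disjoint translates of a set $W$ with $|W|\asymp1/N$. Let $\mu$ be Lebesgue measure multiplied by $2\max(N,M)/|S_0|$, so that $\mu(W)\asymp1$.

Suppose that $\pi_+$ and $\pi_-$ are two laws for a pair $(A,A')$ of subsets of $W$. Under hypothesis $b\in\{+1,-1\}$, draw a pair $(A_i,A_i')$ independently in each $W_i$. With probability $1/2$ it equals $(W_i,W_i)$, and otherwise it is a translated draw from $\pi_b$. Let $f_1$ and $f_2$ be uniform on
$$S_1=S_0\cup\bigcup_iA_i,\qquad S_2=S_0\cup\bigcup_iA_i'. \tag{8}$$
Define
$$\mathcal K(A,\tilde A):=e^{\mu(W\setminus(A\cup\tilde A))},\qquad \mathcal I:=\iint\mathcal K(A,\tilde A)\,\mathcal K(A',\tilde A')\;d(\pi_+-\pi_-)^{\otimes2}.$$

**Lemma III.2.** *Suppose that $m\delta^2\to\infty$, that $m\mathcal I\le C$, and that*

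**(M)** *$\mathbb E\mu(A)$ and $\mathbb E\mu(A')$ do not depend on $b$, while the two values of $\mathbb E\mu(A\cap A')$ differ by at least $c\delta$.*

*Then every estimator of $T$ has worst-case MSE at least $c'(m\delta/N)^2$ over the pairs (8).*

The next lemma is the two-scale construction. Many tiny pieces are switched on or off, either identically or oppositely in the two supports. A random displacement on the coarse scale, shared by both supports, conceals where the pieces lie.

**Lemma III.3.** *Let $z$ be a random index. For each $z$, let $A_z,V_{z,1},\dots,V_{z,K}$ be disjoint subsets of $W$, with $\mu(V_{z,i})=\nu$ and $K\nu\asymp\delta$. Assume that:*

1. *for all $z,\tilde z$, each $V_{z,i}$ meets at most one $V_{\tilde z,j}$;*
2. *each point of $W$ belongs to $\bigcup_iV_{z,i}$ with probability at most $C\delta$.*

*Let $\xi_1,\dots,\xi_K$ be independent fair signs, independent of $z$, and let $\pi_b$ be the law of*
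$$A=A_z\cup\bigcup_{\xi_i=1}V_{z,i},\qquad A'=A_z\cup\bigcup_{b\xi_i=1}V_{z,i}.$$
*Then (M) holds and $\mathcal I\le C\delta^2\nu$.*

**Lemma III.4.** *Consider any of the support classes with $a<1$. There is a construction (8), with all its supports in the class, that satisfies (M) and*
$$m\asymp N^{1-a},\qquad\delta\asymp m^{-1/(\kappa+2)},\qquad\mathcal I\le C\delta^{\kappa+2}.$$

**Proof of Theorem II.2.** If $a<1$, Lemmas III.2 and III.4 give the lower bound $c(m\delta/N)^2\asymp N^{-2\rho}$. If $a=1$, this term is smaller than $1/N$.

For the term $1/N$, take $S_1=[0,1]^{d-1}\times[0,2/3]$ and $S_2=[0,1]^{d-1}\times[0,1/3]$. Let $u_2=3$ and $u_1=3/2+\tau(x_d-1/3)$. At $\tau=0$,
$$\frac{dT}{d\tau}=F_1(3/2,3)\int_{S_2}(x_d-1/3)\,dx\ne0 .$$
The laws of the data at $\tau=0$ and $\tau=N^{-1/2}$ have bounded KL divergence. The two-point method [16] then gives the bound $c/N$.

In this last family $J_\alpha\to2^{-\alpha}>1/2$. In (8) we have $J_\alpha\ge|S_0|/(|S_0|+m|W|)\to1$. Both families therefore satisfy $J_\alpha\ge J_0$, and the bounds carry over to $D_\alpha$. ∎

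## IV. Numerical Values of the Rates

The table evaluates the exponent $e$ in the MSE rate $N^{-e}$, ignoring logarithms. The entries come from (3), not from simulation.

| $d$ | Boundaries | Substituting estimated supports, $2a$ | Minimax, $\min(1,2\rho)$ |
|---|---|---|---|
| 2 | dimension $\log4/\log3$ | $0.738$ | $1$ |
| 2 | dimension $3/2$ | $1/2$ | $3/4$ |
| 2 | graphs, $\beta=1/2$ | $2/3$ | $14/15$ |
| 3 | Lipschitz | $2/3$ | $14/15$ |
| 10 | Lipschitz | $1/5$ | $7/20$ |
| 10 | graphs, $\beta=3$ | $1/2$ | $5/8$ |

With a common support, the minimax exponent would be $1$ in every row. The first row covers the Koch snowflake, whose dimension $1.262$ lies just below the critical value $3-\sqrt3\approx1.268$.

## V. Conclusion

The boundary cancellation observed in [1] depends on the supports being shared. When two unknown boundaries may cross, they add a term $N^{-2\rho}$ to the MSE of every estimator, and counting close pairs in the boundary layers attains this exponent.

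For $\beta>1$ our bounds differ by a logarithmic factor, so the critical case $\beta=d(d-1)/(d+2)$ with $d\ge3$ is undecided. We have not determined the rate for $\gamma\le d_0/2$, and the estimator requires the parameters of the class to be known.

## A. Pilot Estimates

This appendix proves Lemma III.1. We treat one sample at a time, drop the index $j$, and denote its pilot points by $Z_i$. For the rough classes we use Minkowski's inequality in the form
$$\big(\mathbb E|S\setminus H|^2\big)^{1/2}\le\int_S\Pr(x\notin H)^{1/2}\,dx. \tag{9}$$
For graph classes, all horizontal grid sides are rounded to reciprocals of integers, so that the grids tile $[0,1]^{d-1}$.

**Properties (P1) and (P2) for $\mathcal R(s)$.** For any $x$ and $r\le1$, the ball $B(x,r/2)$ either misses $\partial S$ or contains a boundary point. So (R1) implies:

$(*)$ whichever of $S$ and $S^c$ contains $x$ also contains a ball of radius $r/(2\Lambda)$ inside $B(x,r)$.

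If a dyadic cube $Q$ of side $r$ contains a point outside $S$, then by $(*)$ some dyadic cube of side $c_0r$ in $3Q$ misses $S$. Such a $Q$ is never certified, so $H\subseteq S$.

If instead $3Q\subseteq S$ and $r\ge r_0$, a union bound shows that
$$\Pr(Q\text{ is not certified})\le Ce^{-cnr^d}. \tag{10}$$
Let $x\in S$ be at distance $y\ge4r_0$ from $\partial S$. Apply (10) to the dyadic cube that contains $x$ and has side in $[y/4,y/2)$. This gives $\Pr(x\notin H)\le Ce^{-cny^d}$. The same bound is trivial for $y<4r_0$, since $r_0\le n^{-1/d}$. By (R2), the integral in (9) is $O(n^{-s/d})$, which proves (P1).

The set $H$ is a union of cells. A cell that meets both $S\setminus H$ and its complement therefore lies within $r_0$ of $\partial S$. These cells have total volume at most $\Lambda r_0^s\le\Lambda t\epsilon$, which proves (P2). Finally, $v\asymp(t\epsilon)^{d/s}=t^\kappa/n$.

**Properties (P1) and (P2) for $\mathcal G(\beta)$, $\beta\le1$.** Let $H$ be the part of the unit cube below
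$$\hat\psi(x')=\max_i\big(Z_{i,d}-\Lambda|x'-Z_i'|^\beta\big).$$
This function is $\beta$-Hölder and satisfies $\hat\psi\le\psi$.

Let $0<y\le1$. A pilot point with $\Lambda|Z_i'-x'|^\beta\le y/4$ and $Z_{i,d}\ge\psi(Z_i')-y/4$ forces $\hat\psi(x')\ge\psi(x')-y$. The region of such points has volume at least $cy^{1/a}$, so
$$\Pr\big(\psi(x')-\hat\psi(x')>y\big)\le e^{-cny^{1/a}}. \tag{11}$$
Together with (9), this proves (P1).

Take the cells to be boxes of height $t\epsilon$ and horizontal side of order $(t\epsilon)^{1/\beta}$. Then $v\asymp t^\kappa/n$. Both $\psi$ and $\hat\psi$ vary by $O(t\epsilon)$ over a column of cells. Only $O(1)$ cells per column are therefore cut, which proves (P2).

**Properties (P1) and (P2) for $\mathcal G(\beta)$, $\beta>1$.** Put $\ell=\epsilon^{1/\beta}$, so that $\epsilon\ell^{d-1}=\log n/n$. Taylor's formula and the equivalence of norms on polynomials give the interpolation inequality
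$$\operatorname{Lip}(\phi)\le C_0\big(\ell^{-1}\|\phi\|_\infty+\ell^{\beta-1}\|\phi\|_{C^\beta}\big). \tag{12}$$

Divide $[0,1]^{d-1}$ into cubes with side between $\ell/(4C_0)$ and $\ell/(2C_0)$. Call a boundary function of the class *compatible* if:

- no pilot point lies above its graph;
- over each of these cubes, some pilot point lies within vertical distance $C_1\epsilon$ of its graph.

For $C_1$ large, a union bound shows that $\psi$ is compatible with probability at least $1-n^{-2}$. Choose a compatible $\tilde\psi$, or put $\tilde\psi=1/2$ if there is none.

Suppose that $\psi$ is compatible, and let $\phi=\tilde\psi-\psi$. Each cube contains a point where $\phi\le C_1\epsilon$ and a point where $\phi\ge-C_1\epsilon$. By continuity it contains a point where $|\phi|\le C_1\epsilon$. Hence (12) gives
$$\|\phi\|_\infty\le C_1\epsilon+\tfrac12\|\phi\|_\infty+\Lambda\epsilon .$$
It follows that $\|\phi\|_\infty\le2(C_1+\Lambda)\epsilon$ and $\operatorname{Lip}(\phi)\le C\epsilon/\ell$. Let $H$ be the part of the unit cube below $\hat\psi=\tilde\psi-2(C_1+\Lambda)\epsilon$. Then (P1) holds.

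For the cells, use the volume-preserving coordinates $(x',x_d-\hat\psi_2(x'))$ given by the second sample. Take boxes of height $t\epsilon$ and horizontal side of order $t\ell$. Then $v\asymp t^d\log n/n$, and here $\kappa=d$. In these coordinates, $E_2$ lies between height $0$ and the graph of $\psi_2-\hat\psi_2$. That function varies by $O(t\epsilon)$ over a column, which proves (P2).

**Property (P3).** Let $h=(\log n/n)^{1/(2\gamma+d_0)}$. We use a grid of boxes of volume comparable to $h^{d_0}$:

- for $\mathcal R(s)$, dyadic cubes with side in $(h/(8\Lambda),h/(4\Lambda)]$;
- for $\mathcal G(\beta)$, boxes of height $h$ and horizontal side of order $h^{1/\min(\beta,1)}$.

With probability $1-O(n^{-2})$, every $x\in S$ is within a bounded number of grid steps of a box contained in $H$. For $\mathcal R(s)$, this follows from $(*)$ with $r=h$, from (10), and from a union bound. For $\mathcal G(\beta)$, it follows from $\|\psi-\hat\psi\|_\infty\le h$ by moving down the column of $x$. That inequality was proved above for $\beta>1$, since $\epsilon=o(h)$. For $\beta\le1$ it follows from (11), Hölder continuity and a union bound over a grid of polynomial size.

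For each box $Q$, let $(e_k)$ be an $L^2(Q)$-orthonormal basis of the polynomials of degree less than $\gamma$. Define
$$\hat p_Q(x)=\sum_ke_k(x)\,\frac1n\sum_ie_k(Z_i)\mathbf 1\{Z_i\in Q\}.$$
Within a bounded number of grid steps of $Q$, we have $|e_k|\le C|Q|^{-1/2}$.

If $Q\subseteq S$, then $\mathbb E\hat p_Q$ is the polynomial projection of $u$. Comparison with a Taylor polynomial shows that it is within $Ch^\gamma$ of $u$ on that neighborhood. On the same neighborhood, Bernstein's inequality for the coefficients gives
$$|\hat p_Q-\mathbb E\hat p_Q|\le C\sqrt{\log n/(n|Q|)}\le Ch^\gamma .$$
This holds for all grid boxes $Q\subseteq S$ simultaneously with probability $1-O(n^{-2})$.

Define $\hat u(x)$ by clipping $\hat p_Q(x)$ to $[C_L,C_U]$, where $Q\subseteq H$ is the box nearest to $x$ in grid steps. If there is no such box, put $\hat u=C_L$. Since $h^\gamma=\Delta$, this proves (P3). Take $\Omega$ to be the intersection of the events above for both samples. ∎

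## B. Lower Bound Lemmas

**Proof of Lemma III.2.** Suppose that we observe independent Poisson processes of intensity $\mu$ on $S_1$ and on $S_2$. With probability tending to one, each has at least $\max(N,M)$ points. Random subsamples of these points then have the law of the original data.

Relative to the process on $W$, the process on $A\subseteq W$ has density
$$\mathcal L_A=e^{\mu(W\setminus A)}\mathbf 1\{\text{no point in }W\setminus A\}.$$
Under the process on $W$, we have $\mathbb E[\mathcal L_A\mathcal L_{\tilde A}]=\mathcal K(A,\tilde A)$.

Under hypothesis $b$, the two processes in one region have joint density
$$p_b=\tfrac12+\tfrac12\int\mathcal L_A\otimes\mathcal L_{A'}\,d\pi_b\ \ge\ \tfrac12 .$$
The $\chi^2$ divergence between the hypotheses in that region is thus at most $2\|p_+-p_-\|_2^2=\mathcal I/2$. The regions are independent, and the points in $S_0$ have the same law under both hypotheses. The total KL divergence is therefore at most $m\mathcal I/2\le C$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [16, Lemma 2.6], so this sum is bounded below.

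For uniform densities,
$$T=|S_1\cap S_2|\,F\big(1/|S_1|,1/|S_2|\big).$$
Each of the three volumes has standard deviation $O(\sqrt m/N)=o(m\delta/N)$. The function $F$ is Lipschitz and bounded below on the relevant compact set. By (M), $T$ therefore concentrates under the two hypotheses at values at least $cm\delta/N$ apart.

An estimator with worst-case MSE $R$ thus yields a test whose errors sum to at most $CR/(m\delta/N)^2+o(1)$. The lemma follows. ∎

**Proof of Lemma III.3.** The marginal laws of $A$ and $A'$ do not depend on $b$. The two values of $\mathbb E\mu(A\cap A')$ differ by $K\nu/2$. Hence (M) holds.

Fix $z$ and $\tilde z$. By assumption 1, we may relabel the pieces so that $V_{z,i}\cap V_{\tilde z,j}=\emptyset$ for $i\ne j$. Put
$$p_i=\mu(V_{z,i}\setminus A_{\tilde z}),\qquad\tilde p_i=\mu(V_{\tilde z,i}\setminus A_z),\qquad o_i=\mu(V_{z,i}\cap V_{\tilde z,i}).$$
All three are at most $\nu$.

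Let $\tau_i=(1+\xi_i)/2$, and define $\tilde\tau_i$ in the same way. Multiplying out the indicators of $W\setminus A$ and $W\setminus\tilde A$ gives
$$\mathcal K(A,\tilde A)=\mathcal K(A_z,A_{\tilde z})\prod_i\exp\big(-\tau_ip_i-\tilde\tau_i\tilde p_i+\tau_i\tilde\tau_io_i\big).$$
Write the $i$th factor as $c_{i0}+c_{i1}\xi_i+c_{i2}\tilde\xi_i+c_{i3}\xi_i\tilde\xi_i$. Expanding the exponential shows that
$$c_{i0}=1+O(\nu),\qquad c_{i1},c_{i2}=O(\nu),\qquad c_{i3}=O(o_i+\nu^2).$$

The formula for $\mathcal K(A',\tilde A')$ is the same, with $(b\xi_i,\tilde b\tilde\xi_i)$ in place of $(\xi_i,\tilde\xi_i)$. After averaging over the signs, the contribution of $(z,\tilde z)$ to $\mathcal I$ is
$$\mathcal K(A_z,A_{\tilde z})^2\sum_{b,\tilde b=\pm1}b\tilde b\prod_i\big(c_{i0}^2+bc_{i1}^2+\tilde bc_{i2}^2+b\tilde bc_{i3}^2\big). \tag{13}$$

Expand the product. A term survives the sum only if it is odd in both $b$ and $\tilde b$. It must then contain some $c_{i3}^2$, or else some $c_{i1}^2$ together with some $c_{j2}^2$. The sum over the remaining factors is at most $(1+C\nu)^K\le C$, because $K\nu\le\mu(W)$. So (13) is at most
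$$C\Big(\sum_ic_{i3}^2+\sum_ic_{i1}^2\sum_jc_{j2}^2\Big)\le C\Big(\nu\sum_io_i+K^2\nu^4\Big).$$

For independent $z$ and $\tilde z$, assumption 2 gives $\mathbb E\sum_io_i\le K\nu\cdot C\delta\le C\delta^2$. Therefore $\mathcal I\le C(\delta^2\nu+\delta^2\nu^2)\le C\delta^2\nu$. ∎

## C. Least Favorable Supports

This appendix proves Lemma III.4. For the rough classes, it suffices to apply Lemma III.3 with $\nu\asymp\delta^\kappa$.

**The class $\mathcal R(s)$, $s<1$.** Let $\theta=2^{-d/(d-s)}<1/2$ and $\zeta=(1-2\theta)/10$. The *children* of a closed cube of side $r$ are its $2^d$ corner cubes of side $\theta r$. Its *core* is the concentric closed cube of side $\zeta r$. Let $U_k(Q)$ be the union of the cores of the descendants of $Q$ in generations $0,\dots,k-1$, where $Q$ itself is generation $0$.

Choose $k_1$ with $\theta^{dk_1}\asymp1/N$. Let $S_0=U_{k_1}([0,1]^d)$, and let the $W_i$ be the cubes of generation $k_1$. Then $m=2^{dk_1}\asymp N^{1-a}$.

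Choose $k_2$ with $\delta:=\theta^{sk_2}\asymp m^{-1/(\kappa+2)}$. Let $Q_z$ be a cube with half the side of $W$, placed uniformly at random inside $W$. Take $A_z=U_{k_2}(Q_z)$, and let the $V_{z,i}$ be the cores of the generation $k_2$ descendants of $Q_z$. Then
$$\nu\asymp\theta^{dk_2}=\delta^\kappa,\qquad K\nu\asymp2^{dk_2}\theta^{dk_2}=\delta .$$
Distinct pieces are farther apart than their side length, which gives assumption 1. The uniform translation gives assumption 2.

It remains to check that the supports belong to $\mathcal R(s)$. Each support is a finite union of disjoint cubes, which we call islands. An island is either a core or a filled region $W_i$. By the choice of $\zeta$, every island is surrounded by an empty collar whose width is comparable to its side. Every island also lies in a nested chain of construction cubes whose cores belong to the support. The sides of these cubes decrease by bounded ratios from $1$ to the order of the island's side.

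For (R1), let $x$ lie on the boundary of an island. If the island has side at least $cr$, then it and its collar supply the two balls. Otherwise, a cube of its chain has side in $[cr,r]$. That cube lies in $B(x,r)$, and its core and the collar of that core supply the balls.

For (R2), number the generations inside $Q_z$ starting from $k_1$. There are at most $2^{dj}$ islands of generation $j$, each of side at most $\theta^j$. The islands of generation $k$ or later lie in at most $2^{dk}$ cubes of side at most $\theta^k$. For $\theta^{k+1}<r\le\theta^k$, the $r$-neighborhood of the boundary therefore has volume at most
$$Cr\sum_{j<k}2^{dj}\theta^{(d-1)j}+C2^{dk}\theta^{dk}=Cr\sum_{j<k}\theta^{(s-1)j}+C\theta^{sk}\le Cr^s .$$

**Common setup for $\mathcal G(\beta)$.** Fix an even $C^\infty$ function $\varphi:\mathbb R^{d-1}\to[0,1]$, supported in $(-1,1)^{d-1}$ and equal to $1$ on $[-1/2,1/2]^{d-1}$. Let $S_0=[0,1]^{d-1}\times[0,1/2]$. Divide its top face into $m\asymp N^{1-a}$ cubes of side $2\ell$, where $\ell\asymp N^{-1/(\beta+d-1)}$.

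Above each cube use centered coordinates $(x,y)$, with horizontal unit $\ell$ and vertical unit $c\ell^\beta$. Let
$$W=\{(x,y):0<y\le4\varphi(x)\}.$$
Its true volume is of order $\ell^{\beta+d-1}\asymp1/N$. The subsets of $W$ used below are subgraphs of functions with bounded $C^\beta$ norm. For small $c$, the supports (8) therefore belong to $\mathcal G(\beta)$.

**The class $\mathcal G(\beta)$, $\beta\le1$.** Choose an integer $k$ with $\delta:=k^{-\beta}\asymp m^{-1/(\kappa+2)}$. Divide $[-1/2,1/2]^{d-1}$ into $K=k^{d-1}$ equal cubes with centers $x_i$. For $z$ uniform on $[1,2]$, put
$$A_z=\{0<y\le z\varphi(x)\},\qquad V_{z,i}=\{z<y\le z+\delta\varphi(2k(x-x_i))\}.$$

Any sum of these small bumps is at most $\delta$ and has Lipschitz constant $O(k\delta)$. Its $C^\beta$ norm is therefore bounded. We have $K\nu\asymp\delta$ and $\nu\asymp\delta/K=\delta^\kappa$. Pieces with different indices lie over disjoint cubes, which gives assumption 1. A given point is covered only when $z$ lies in an interval of length at most $\delta$, which gives assumption 2.

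For $\beta=1$, these supports also satisfy (R1) and (R2) with $s=1$. This settles $\mathcal R(1)$ for $d\ge2$.

**The class $\mathcal G(\beta)$, $\beta>1$.** Here $\kappa=d$. We conceal a small offset between the two boundaries by giving them a common random height and slope.

Let $e=(1,0,\dots,0)\in\mathbb R^d$. For $z=(z_0,z')$ with $\|z-2e\|_1\le1$, define
$$A_z=\{0<y\le\varphi(x)(z_0+z'\cdot x)\}\subseteq W.$$
Since $\varphi$ is even, $\mu(A_z)=\lambda z_0$, where $\lambda=\mu(W)/4$. Also $\mu(A_z\triangle A_{\tilde z})=G(z-\tilde z)$, where
$$G(z)=\frac{\lambda}{\int\varphi}\int\varphi(x)\,|z_0+z'\cdot x|\,dx .$$

The function $G$ is Lipschitz, homogeneous of degree one, and smooth away from the origin. To see the smoothness where $z'\ne0$, take $z_0+z'\cdot x$ as one of the integration variables. Near a point with $z'=0$ and $z_0\ne0$, we simply have $G=\lambda|z_0|$. By homogeneity, the derivatives of $G$ of order $j$ are $O(|z|^{1-j})$.

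We have $\mathcal K(A_z,A_{\tilde z})=k(z,\tilde z)$, where
$$k(z,\tilde z):=\exp\big(\mu(W)-\lambda(z_0+\tilde z_0)/2-G(z-\tilde z)/2\big),\qquad z,\tilde z\in\mathbb R^d.$$

Let $q=d+3$ and $\delta=m^{-1/(d+2)}$. Draw $z$ from a fixed smooth density $\omega$ supported in $\{\|z-2e\|_1\le1/2\}$. Independently, draw $j$ from the binomial law with parameters $(q,1/2)$, conditioned to be even under $\pi_+$ and odd under $\pi_-$. With $\tau=(j-1)\delta$, take $(A,A')=(A_z,A_{z+\tau e})$.

The difference $\Gamma$ between the two laws of $\tau$ gives mass $2^{1-q}(-1)^j\binom qj$ to the point $(j-1)\delta$. It annihilates all polynomials of degree less than $q$. Moreover,
$$\mu(A\cap A')=\lambda\big(z_0+\min(\tau,0)\big),$$
and $\tau$ is negative only for $j=0$. So (M) holds, with difference $\lambda2^{1-q}\delta$.

To bound $\mathcal I$, fix $\tilde z$ and $\tilde\tau$, and let $z_*=\tilde z+\tilde\tau e$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on $\{\|z-2e\|_1\le1\}$. The integral over the remaining variables $(z,\tau)$ is $\int\Phi R\,dz$, where
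$$\Phi(z)=\omega(z)k(z,\tilde z),\qquad R(z)=\int\chi(z+\tau e)\,k(z+\tau e,z_*)\,\Gamma(d\tau).$$

The function $\Phi$ is Lipschitz. Since $\Gamma$ has total mass zero, $\int R=0$ and $|R|\le C\delta$. For $|z-z_*|\ge2q\delta$, Taylor's formula of order $q$ gives $|R(z)|\le C\delta^q|z-z_*|^{1-q}$. Therefore
$$\Big|\int\Phi R\Big|=\Big|\int\big(\Phi-\Phi(z_*)\big)R\Big|\le C\delta^{d+2}+C\delta^q\int_{2q\delta}^\infty r^{d+1-q}\,dr\le C\delta^{d+2}.$$
Integrating over $\tilde z$ and $\tilde\tau$ gives $\mathcal I\le C\delta^{d+2}$, which completes the proof of Lemma III.4. ∎
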